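# A noise-stability analysis of under-bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Under-bagging (UB) averages classifiers trained on balanced subsamples of an imbalanced data set. Takahashi (2024) predicted by the replica method that UB beats under-sampling (US), which uses one subsample, and that it withstands the interpolation transition. We determine the exact limits of both effects. We study ridge-regularized linear classifiers with non-increasing convex losses of moderate growth, when dimension and sample size grow proportionally. Subsamples are drawn without replacement, and the bias is zero or, for the logistic loss, fitted.

First, consider two Gaussian classes with any common covariance whose spectrum is bounded above and below, or the non-Gaussian model of that paper. UB multiplies the squared signal-to-noise ratio of US by at most an explicit function of the imbalance and the number of bags, whose supremum is $4.6033\ldots$. We construct Gaussian mixtures on which logistic regression approaches this bound at every accuracy level of US.

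Second, suppose that the noise is isotropic Gaussian and the majority class is at least twice as large as the minority class. We find the exact worst-case fraction, over losses, ridge parameters and noise levels, that UB retains of the Bayes-optimal squared signal-to-noise ratio for unknown centroids. For large imbalance and many bags this fraction tends to $0.7326\ldots$, against $1/(2\pi)$ for US. The proofs rest on two sharp Gaussian noise-stability inequalities and do not use the replica method.

## 1 Introduction

A common response to class imbalance is to discard majority examples until the classes have equal size. Under-bagging (Wallace et al., 2011) repeats this step and averages the resulting classifiers, as in bagging (Breiman, 1996).

Takahashi (2024) derived heuristic asymptotics for this procedure on a two-component mixture. In that description, the test logit has a mean $\pm m$, a variance $q$ shared by all bags, and a variance $v$ caused by resampling. Averaging $K$ bags replaces $v$ by $v/K$. Numerical solutions for the logistic loss show that the relative variance $v/(q+v)$ has a peak where a bag ceases to be linearly separable. UB removes this variance, and so appears robust to the transition.

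These solutions leave two questions open. The first is how high the peak can be. For least squares, the resampling variance diverges at the interpolation threshold, so another classification loss or another covariance might make UB arbitrarily better than US. The second is how much room remains after bagging. An untuned UB might still be far from the best possible classifier.

Both questions are answered by one number. Let $p=(1+M^+/M^-)/2$ be the expected fraction of a bag that it shares with another bag, where $M^+<M^-$ are the class sizes. Let $\rho_*\in(0,1)$ solve

$$\rho_*=p\,k(\rho_*),\qquad k(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},\tag{1}$$

and put

$$G_K=\Big(\rho_*+\frac{1-\rho_*}{K}\Big)^{-1},\qquad K=1,2,\dots,\infty .\tag{2}$$

Under the assumptions of Section 2, we prove the following.

- **A ceiling on the gain.** For every margin loss, ridge parameter and common covariance, $v/(q+v)\le1-\rho_*<0.783$. Hence $K$ bags multiply the squared signal-to-noise ratio (SNR) by at most $G_K<4.604$ (Theorem 1).
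- **Examples that reach the ceiling.** For every value of the $F$-measure of US in $(1/2,1)$, logistic regression comes arbitrarily close to this bound on a suitable Gaussian mixture (Theorem 2).
- **A floor on the performance.** For isotropic Gaussian noise and $M^-\ge2M^+$, UB retains at least the fraction $pG_K/\pi$ of the Bayes-optimal squared SNR for unknown centroids. No tuning is needed, and the constant is optimal for every $K$ (Theorem 3).

### 1.1 Further related works

The closest rigorous results concern the correlation between M-estimators fitted on overlapping subsamples. Bellec and Koriyama (2024) characterize it by a scalar fixed-point equation in unregularized robust and logistic regression. Koriyama et al. (2024) treat regularized regression, and Clarté et al. (2024) give equations for several resampling schemes. Our equation (6) is an analogue for mixtures. Bellec and Koriyama show that the fixed-point map is a contraction and place the correlation between zero and the subsampling fraction. Lemma 1 sharpens their type of derivative bound for margin losses, which yields the optimal positive lower bound. We know of no earlier positive bound that is uniform over losses, ridge parameters and sample sizes. No such bound holds for least squares (Patil et al., 2023).

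Single fits on Gaussian mixtures are analyzed by Mai and Liao (2019) and Mignacco et al. (2020), who identify the best loss or regularization. We study the worst case, for an ensemble. Our Bayes benchmark adapts a standard computation (Lelarge and Miolane, 2019; Mignacco et al., 2020; see also Tiomoko, 2026). Soloff et al. (2024) prove worst-case guarantees for bagging, but these concern the deletion of one example rather than accuracy.

We borrow two main tools: the leave-one-out method of El Karoui (2018), applied to mixtures by Mai and Liao (2019), and Borell's (1985) noise-stability inequality. The function $k$ is the arc-cosine kernel of Cho and Saul (2009).

### 1.2 Notations

| Notation | Description |
|---|---|
| $N$ | input dimension |
| $\alpha^\pm$ | limits of $M^\pm/N$, with $0<\alpha^+<\alpha^-<\infty$ |
| $\alpha$, $p$ | bag size per dimension $2\alpha^+$, and overlap $(1+\alpha^+/\alpha^-)/2$ |
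| $\Phi$ | standard normal distribution function |
| $(Z,Z_t)$ | standard normal variables with correlation $t$ |
| $J_g(t)$ | noise stability $\mathbb E[g(Z)g(Z_t)]$ |
| $g_0(z)$ | $z_+=\max(z,0)$, for which $2J_{g_0}=k$ |
| $c,C$ | positive constants that do not depend on $N$ |

We often use the identities

$$k'(t)=1-\frac{\arccos t}{\pi},\qquad k''(t)=\frac1{\pi\sqrt{1-t^2}},\qquad k(t)-tk'(t)=\frac{\sqrt{1-t^2}}{\pi}.$$

In particular, $t-pk(t)$ increases strictly from $-p/\pi$ to $1-p$ on $[0,1]$, so (1) has exactly one solution.

## 2 Problem setup

The data are $M^+$ positive and $M^-$ negative independent examples

$$x_i=y_iu+\Sigma^{1/2}z_i\in\mathbb R^N,\qquad y_i=\pm1 .$$

**Assumption 1 (Data).** The norm $\|u\|$ and the eigenvalues of $\Sigma$ lie in $[c,C]$. The entries of $z_i$ are iid from a fixed law with mean zero, variance one and finite moments of all orders. Moreover, one of the following holds:

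- (G) this law is Gaussian;
- (I) $\Sigma$ is diagonal and $\|u\|_\infty\to0$.

The model of Takahashi (2024) is case (I) with $u=(1,\dots,1)/\sqrt N$ and $\Sigma=\Delta I$.

**Assumption 2 (Margin loss).** The loss $\ell:\mathbb R\to[0,\infty)$ is convex and non-increasing. It is differentiable at $0$, with $\ell'(0)<0$. It grows at most polynomially in case (I), and at most exponentially in case (G).

The logistic, hinge and squared hinge losses qualify, as does the exponential loss in case (G).

A *bag* $S$ consists of all positive examples and a uniformly random set of $M^+$ negative examples. For fixed $\lambda>0$, its classifier is

$$w_S=\operatorname*{arg\,min}_w\ \sum_{i\in S}\ell\big(y_i\,x_i\cdot w/\sqrt N\big)+\frac\lambda2\|w\|^2 .$$

The bias is zero, as in the comparison of US and UB by Takahashi (2024). For the logistic loss, all results also hold with a fitted, unpenalized bias (Appendix A.5).

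UB predicts with the sign of the logit averaged over $K$ independent bags. The case $K=1$ is US, and $K=\infty$ means the average over all bags. The $F$-measure $\mathcal F_K$ is the harmonic mean of the test accuracies on the two classes. All limits are taken as $N\to\infty$ with $M^\pm/N\to\alpha^\pm$.

We use the whitened quantities

$$\mu=\Sigma^{-1/2}u,\qquad \theta_S=\Sigma^{1/2}w_S/\sqrt N .$$

The test logit of one bag then has mean $\pm\mu\cdot\theta_S$ and variance $\|\theta_S\|^2$.

## 3 Asymptotics of the estimator for a general margin loss

Since $u$ and $\Sigma$ may vary with $N$, we work with subsequential limits.

**Definition 1 (Limit point).** A triple of constants $(m,q,v)$ is a *limit point* if, along a subsequence and for independent bags $S,S'$,

$$\mu\cdot\theta_S\to m,\qquad\theta_S\cdot\theta_{S'}\to q,\qquad\|\theta_S\|^2\to q+v$$

in probability. Its *overlap* and its *SNR with $K$ bags* are

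$$\rho=\frac q{q+v},\qquad d_K=\frac m{\sqrt{q+v/K}} .\tag{3}$$

**Definition 2 (Profile).** A *profile* is a non-negative, non-decreasing, $1$-Lipschitz function $g:\mathbb R\to\mathbb R$.

The profile of a classifier records how far the margin of an example rises when the example joins the training set. It is non-negative because the loss is non-increasing.

**Proposition 1 (Reduction to a profile).** *Under Assumptions 1 and 2, every subsequence has a further subsequence with a limit point. Every limit point has $m>0$ and $q>0$, and along its subsequence $\mathcal F_K\to\Phi(d_K)$ in probability for $1\le K\le\infty$. Moreover, there are a profile $g$ and numbers $\beta>0$, $r\in[0,1]$ such that*

$$r^2+\beta\,\mathbb E g(Z)^2=1,\tag{4}$$

$$\beta\,\mathbb E g'(Z)\le1,\tag{5}$$

$$\rho=r^2+p\beta J_g(\rho).\tag{6}$$

*If $\Sigma=\Delta I$ and $\|\mu\|\to s$, then also*

$$\beta=\alpha,\qquad r=\alpha s\,\mathbb E g(Z),\qquad d_1=rs.\tag{7}$$

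The proof is in Appendix A. The loss, the ridge parameter and the covariance enter only through $(g,\beta,r)$. Our questions thus become extremal problems over profiles, which the next two lemmas solve. Both are proved in Appendix B.

**Lemma 1 (Lower bound on noise stability).** *Let $g$ be a profile and let $\beta>0$ satisfy $\beta\mathbb Eg^2\le1$ and $\beta\mathbb Eg'\le1$. Then $\beta J_g'(t)\le k'(t)$ on $[0,1]$, and consequently*

$$1-\beta\,\mathbb Eg^2+\beta J_g(t)\ \ge\ k(t).$$

**Lemma 2 (Upper bound on noise stability).** *For $0\le t\le1/2$, put*

$$\tau=\sqrt{1-t^2},\qquad\omega_1=1-\tau+t\,(1-k'(t)),\qquad\omega_2=tk'(t)-\omega_1 .$$

*Then $\omega_1\ge2(1-\tau)$ and $\omega_2\ge0$, and every profile satisfies*

$$J_g(t)\le\tau\,(\mathbb Eg)^2+\omega_1\,\mathbb Eg^2+\omega_2\,\mathbb Eg' .$$

Both bounds are equalities for $g=g_0$, with $\beta=2$ in Lemma 1.

### 3.1 Cross-checking with the replica prediction

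For $\Sigma=\Delta I$, our $q$ and $v$ are $\Delta$ times those of Takahashi (2024). The profile is a rescaling of the scalar minimizer $\hat{\mathsf u}^+$ in Definition 1 of that paper. Averaging over the resampling weights in its equation for $\hat\chi$ produces the factor $\alpha^++\alpha^-(\alpha^+/\alpha^-)^2=p\alpha$. Its self-consistent equations then give (4)–(7). Our proofs do not rely on this agreement.

## 4 Under-bagging and its limits

### 4.1 US and UB

**Theorem 1 (Ceiling on the gain).** *Under Assumptions 1 and 2, every limit point satisfies*

$$\frac v{q+v}\le1-\rho_*,\qquad d_K^2\le G_K\,d_1^2\quad(1\le K\le\infty).$$

*Consequently, $\mathcal F_K\le\Phi\big(\sqrt{G_K}\,\Phi^{-1}(\mathcal F_1)\big)+o_P(1)$.*

*Proof.* By (6), (4) and Lemma 1,

$$\rho\ge p\big(r^2+\beta J_g(\rho)\big)\ge pk(\rho).$$

Hence $\rho\ge\rho_*$. By (3), $d_1^2/d_K^2=\rho+(1-\rho)/K\ge1/G_K$. The last statement follows because every subsequence has a further subsequence with a limit point. ∎

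With $\rho_*=\cos\vartheta$, equation (1) reads $\tan\vartheta-\vartheta=\pi(1/p-1)$. As the imbalance grows, $G_\infty$ increases to $\sqrt{1+x_0^2}=4.6033\ldots$, where $x_0$ is the first positive root of $\tan x=x$.

The monotonicity of the loss is what keeps the gain finite. The function $g(z)=z$, with $\beta=1$ and $r=0$, satisfies (4)–(6) with $\rho=0$. It corresponds to least squares at its interpolation threshold, and it fails to be a profile only because it takes negative values.

#### 4.1.1 Extremal behavior at the interpolation threshold

**Theorem 2 (The ceiling is exact at every accuracy).** *Fix a ratio $\alpha^-/\alpha^+>1$, a level $F_0\in(1/2,1)$ and $\varepsilon>0$. There are a Gaussian model satisfying Assumption 1 with $\alpha^+=1$, and a ridge parameter $\lambda>0$, with the following property. For the logistic loss, every limit point satisfies*

$$\Phi(d_1)=F_0,\qquad d_K^2\ge(G_K-\varepsilon)\,d_1^2\quad(1\le K\le\infty).$$

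The construction, given in Appendix C.2, has one informative feature of small variance and $N-1$ pure noise features. Each bag contains about $2N$ examples, so the noise features operate at Cover's (1965) separation capacity. The ridge penalty acts mainly on the informative feature and fixes the SNR of one bag. The noise features supply nearly all of the logit variance, and they drive the profile to $g_0$.

Theorems 1 and 2 show that $F\mapsto\Phi(\sqrt{G_K}\,\Phi^{-1}(F))$ is the exact upper boundary of what $K$ bags can achieve when one bag achieves $F$.

### 4.2 UB and the Bayes-optimal classifier

Now let $\Sigma=\Delta I$ and $\|\mu\|\to s$. A learner who exploits a known midpoint of the centroids can reflect one class onto the other, which removes the imbalance altogether. The relevant benchmark therefore treats both centroids as unknown. Define

$$d_{\rm opt}^2=\frac{\alpha s^4}{\alpha s^2+p}.\tag{8}$$

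**Proposition 2 (Benchmark).** *Let the noise be $\mathcal N(0,\Delta I)$ and the centroids $u_0\pm u$, where $u_0\sim\mathcal N(0,I)$ and $u\sim\mathcal N(0,s^2\Delta I/N)$ are independent. The largest expected $F$-measure over all learning algorithms converges to $\Phi(d_{\rm opt})$.*

Appendix D gives the proof. Logistic UB with a fitted bias commutes with translations, so it is one of the competing algorithms and is described by Proposition 1 in this model too.

**Theorem 3 (Floor on the performance).** *Let Assumptions 1 and 2 hold with $\Sigma=\Delta I$, $\|\mu\|\to s$ and $\alpha^-\ge2\alpha^+$. Then every limit point satisfies*

$$d_K^2\ \ge\ \frac{p\,G_K}{\pi}\,d_{\rm opt}^2\qquad(1\le K\le\infty).$$

*The constant is optimal for each $p$ and $K$. It is approached by the logistic loss with $\alpha^+=1$ as $\lambda\to0$ and $s\to0$.*

The proof is in Appendix C. Since $\Phi$ is concave on $[0,\infty)$, the theorem gives

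$$\Phi(d_K)-\tfrac12\ \ge\ \sqrt{pG_K/\pi}\,\Big(\Phi(d_{\rm opt})-\tfrac12\Big).$$

For isotropic Gaussian noise and severe imbalance, the full ensemble therefore collects more than $85\%$ of the best possible advantage over guessing. This holds for every margin loss and every ridge parameter, on either side of the interpolation threshold.

| $M^-/M^+$ | $2$ | $5$ | $10$ | $\to\infty$ |
|---|---|---|---|---|
| largest relative variance, $1-\rho_*$ | 0.585 | 0.716 | 0.751 | 0.783 |
| largest gain of UB over US, $G_\infty$ | 2.407 | 3.522 | 4.016 | 4.603 |
| largest $\mathcal F_\infty$ when $\mathcal F_1=0.8$ | 0.904 | 0.943 | 0.954 | 0.965 |
| smallest $d_1^2/d_{\rm opt}^2$ (US, isotropic) | 0.239 | 0.191 | 0.175 | 0.159 |
| smallest $d_\infty^2/d_{\rm opt}^2$ (UB, isotropic) | 0.575 | 0.673 | 0.703 | 0.733 |

*Table 1. Rounded suprema and infima given by Theorems 1–3.*

## 5 Summary and Discussions

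We reduced under-bagging with a margin loss to a one-dimensional profile and solved two extremal problems over profiles. The rectifier $g_0$ is extremal in both. It gives the largest possible gain over US and, in the isotropic case with $M^-\ge2M^+$, the largest remaining gap to the Bayes-optimal classifier.

Theorem 3 has two limitations. Our examples approach its constant only for weak signals. Also, for $M^+<M^-<2M^+$ we prove only $d_K^2\ge(p/\pi)d_{\rm opt}^2$ (see (20)), and we do not know whether the constant $pG_K/\pi$ remains valid there. Sampling with replacement, unequal class covariances and non-quadratic penalties are not covered by any of our results.

## A Derivation of Proposition 1

### A.1 Additional notations and basic bounds

Put $\xi_i=y_i\Sigma^{-1/2}x_i=\mu+y_iz_i$ and $\Lambda=\lambda\Sigma^{-1}$. For any index set $S$, the vector $\theta_S$ minimizes

$$L_S(\theta)=\sum_{i\in S}\ell(\xi_i\cdot\theta)+\frac N2\,\theta^\top\Lambda\theta .$$

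This function is $cN$-strongly convex, and $L_S(\theta_S)\le L_S(0)$ gives $\|\theta_S\|\le C$.

For a bag we also have

$$\mathbb E\|\theta_S\|^2\ge c.\tag{9}$$

Indeed, $\mathbb EL_S(t\mu)/|S|=\ell(0)+t\ell'(0)\|\mu\|^2+o(t)$ as $t\downarrow0$, uniformly in $N$ by the growth assumption. So $\mathbb EL_S(\theta_S)/|S|\le\ell(0)-c$. By convexity, $L_S(\theta)/|S|\ge\ell(0)+\ell'(0)\,\bar\xi\cdot\theta$, where the bag mean $\bar\xi$ has $\mathbb E\|\bar\xi\|^2\le C$. The Cauchy–Schwarz inequality gives (9).

Write $X\prec\epsilon_N$, or $X=O_\prec(\epsilon_N)$, if $\|X\|_{L^j}\le C_{j,\delta}N^\delta\epsilon_N$ for all $j\ge1$ and $\delta>0$, uniformly in the indices involved. Such bounds can be multiplied, and they survive maxima over polynomially many terms.

Let $\Xi$ be the matrix with rows $\xi_i$. We use three standard moment bounds:

$$\|\Xi\|_{\rm op}=O(\sqrt N),\qquad\xi_i\cdot e=O(\|e\|),\qquad\xi_i^\top W\xi_i-\operatorname{tr}W=O(\sqrt N\,\|W\|_{\rm op}).$$

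They hold in every $L^j$, conditionally on a vector $e$ and a matrix $W$ that are independent of $\xi_i$. They follow, respectively, from Seginer (2000), Rosenthal's inequality, and Lemma B.26 of Bai and Silverstein (2010).

In A.2–A.4 we assume that $\ell$ is *smooth*, meaning $C^3$ with three bounded derivatives. From now on, $W$ denotes a deterministic symmetric matrix of bounded norm that is a function of $\Sigma$.

### A.2 Adding one example

For $\chi\ge0$, let $D(h,\chi)$ be the unique solution of $D=-\ell'(h+\chi D)$. It is non-negative and bounded. With $\ell''$ evaluated at $h+\chi D$,

$$\partial_hD=-\frac{\ell''}{1+\chi\ell''},\qquad\partial_\chi D=D\,\partial_hD.\tag{10}$$

Thus $D$ is Lipschitz, and $\partial_hD$ is bounded and is Lipschitz for bounded $\chi$.

Let $H_S=\nabla^2L_S(\theta_S)\succeq cNI$ and $\chi_S=\operatorname{tr}H_S^{-1}\le C$. For $i\notin S$, put

$$h=\xi_i\cdot\theta_S,\qquad\tilde\chi=\xi_i^\top H_S^{-1}\xi_i=\chi_S+O_\prec(N^{-1/2}),\qquad\tilde\theta=\theta_S+D(h,\tilde\chi)H_S^{-1}\xi_i .$$

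In the Taylor expansion of $\nabla L_{S\cup i}(\tilde\theta)$, the linear term cancels the gradient of the new loss term, by the definition of $D$. What remains is $\sum_{j\in S}\epsilon_j\xi_j$, where

$$|\epsilon_j|\le C(\xi_j^\top H_S^{-1}\xi_i)^2\prec N^{-1}.$$

The norm of this sum is $\prec1$. Strong convexity now gives, in Euclidean norm,

$$\theta_{S\cup i}=\theta_S+D(h,\chi_S)H_S^{-1}\xi_i+O_\prec(N^{-1}).$$

Therefore, for $e$ independent of $\xi_i$ with $\|e\|\prec1$,

$$\|\theta_{S\cup i}-\theta_S\|\prec N^{-1/2},\qquad e\cdot(\theta_{S\cup i}-\theta_S)\prec N^{-1},\tag{11}$$

$$\xi_i^\top W\theta_{S\cup i}=\xi_i^\top W\theta_S+D(h,\chi_S)\operatorname{tr}(WH_S^{-1})+O_\prec(N^{-1/2}).\tag{12}$$

Taking $e=\xi_j/\sqrt N$ in (11) shows that every old margin moves by $O_\prec(N^{-1/2})$. Hence $H_{S\cup i}=\tilde H+\ell_i''\xi_i\xi_i^\top$, where $\ell_i''=\ell''(\xi_i\cdot\theta_{S\cup i})$, $\tilde H\succeq cNI$ and $\|\tilde H-H_S\|_{\rm op}\prec\sqrt N$. It follows that $\|\tilde H^{-1}-H_S^{-1}\|_{\rm op}\prec N^{-3/2}$. The Sherman–Morrison formula, with (10) and (12), yields

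$$\operatorname{tr}(WH_{S\cup i}^{-1})=\operatorname{tr}(WH_S^{-1})+O_\prec(N^{-1/2}),\tag{13}$$

$$\ell_i''\,\xi_i^\top WH_{S\cup i}^{-1}\xi_i=-\partial_hD(h,\chi_S)\operatorname{tr}(WH_S^{-1})+O_\prec(N^{-1/2}).\tag{14}$$

### A.3 Concentration and Gaussian fields

**Concentration.** Fix two bags $S,S'$ and write $\theta=\theta_S$, $\theta'=\theta_{S'}$. Consider the inner products among vectors of the forms $W\mu$, $W\theta$ and $W\theta'$, together with

$$T=\frac1N\sum_{i\in S}\xi_i\cdot\theta .$$

By (11) and (12), removing an example from one bag or from both changes each of these quantities by $O_\prec(N^{-1})$. By the Efron–Stein inequality, their variances tend to zero.

By exchangeability, their means depend on the bags only through $|S\cap S'|$, and they change by $O_\prec(N^{-1})$ when this number changes by one. For random bags,

$$|S\cap S'|=M^++(M^+)^2/M^-+O_P(\sqrt N).$$

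We may therefore work with deterministic bags such that $|S\cap S'|/N\to p\alpha$.

All the means are bounded, so any finite collection of these quantities converges to constants along a subsequence. In particular, limit points exist. We pass to further subsequences without comment. Write $\sigma^2=q+v$, which is positive by (9).

**Gaussian fields.** Take finitely many vectors of the forms $W\mu$, $W\theta_{S\setminus i}$ and $W\theta_{S'\setminus i}$, and let $\eta_i$ collect their inner products with $\xi_i$. Let $\eta$ be the Gaussian vector whose mean consists of their limiting inner products with $\mu$, and whose covariance is their limiting Gram matrix. We claim that

$$\frac1{|\mathcal I|}\sum_{i\in \mathcal I}f(\eta_i)\to\mathbb Ef(\eta)\quad\text{in probability}\tag{15}$$

for every continuous $f$ of at most linear growth and all deterministic $\mathcal I\subset S$ with $|\mathcal I|\to\infty$.

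To prove this, take $i\ne j$ and remove both examples from both bags. By (11), $\eta_i$ and $\eta_j$ change by $O_\prec(N^{-1/2})$. After the removal they are conditionally independent given the other examples, and their conditional means and covariances converge to those of $\eta$. They are conditionally Gaussian in case (G). In case (I) they are asymptotically Gaussian by Lindeberg's theorem, because $\|\theta\|_\infty\to0$ in probability, as shown next. So $(\eta_i,\eta_j)$ converges in law to two independent copies of $\eta$, for any sequence of pairs. Since fourth moments are bounded, the mean of the average in (15) converges and its variance vanishes.

For the sup-norm in case (I), let $\theta^\circ$ minimize $L_S$ subject to $\theta_n=0$. This vector is independent of the $n$th coordinates of the data. Since $\Lambda$ is diagonal, the only non-zero entry of $\nabla L_S(\theta^\circ)$ is $\sum_i\ell'(\xi_i\cdot\theta^\circ)\xi_{in}$. Its absolute value is at most $CN|\mu_n|+O_\prec(\sqrt N)$. Strong convexity gives

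$$|\theta_n|\le\|\theta-\theta^\circ\|\le C|\mu_n|+O_\prec(N^{-1/2}),$$

uniformly in $n$, as required.

**The trace $\chi_S$.** Let $h_i=\xi_i\cdot\theta_{S\setminus i}$ and $h\sim\mathcal N(m,\sigma^2)$. Apply (12) and (13) with $W=I$, and then (15). By Lipschitz continuity, (15) holds for $D(h_i,\chi)$ uniformly over bounded $\chi$. We obtain

$$T=\alpha\big(m+\chi_S\,\mathbb E_hD(h,\chi_S)\big)+o_P(1).$$

By (10), $\partial_\chi(\chi D)=D/(1+\chi\ell'')$, which is non-negative and is positive for $h\le0$. So $\chi\mapsto\chi\,\mathbb E_hD(h,\chi)$ is continuous and strictly increasing. Since $T$ converges to a constant, $\chi_S$ converges in probability to a constant $\chi$. By symmetry, $\chi_{S'}$ has the same limit. We abbreviate $D(h)=D(h,\chi)$.

### A.4 The limiting equations

Define

$$\bar D=\mathbb ED(h),\qquad\nu=-\alpha\,\mathbb ED'(h)\ge0,\qquad R=(\Lambda+\nu I)^{-1}.$$

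Expand $\operatorname{tr}W=\operatorname{tr}(WH_S^{-1}H_S)$ and use (13)–(15). This gives

$$N^{-1}\operatorname{tr}W=\operatorname{tr}\big((\Lambda+\nu I)WH_S^{-1}\big)+o_P(1).$$

The choices $W=R$ and $W=R^2$ show that

$$\chi=\lim N^{-1}\operatorname{tr}R>0,\qquad\operatorname{tr}(RH_S^{-1})\to\chi_2:=\lim N^{-1}\operatorname{tr}R^2 .$$

The stationarity condition is

$$\Lambda\theta=\frac1N\sum_{i\in S}D_i\xi_i,\qquad D_i=-\ell'(\xi_i\cdot\theta)=D(h_i,\chi_S)+O_\prec(N^{-1/2}).\tag{16}$$

Take its inner product with $e=W\mu$. By (15) and Gaussian integration by parts,

$$e^\top\Lambda\theta=\alpha\bar D\,\mu\cdot e-\nu\,e\cdot\theta+o_P(1).$$

With $e=R\mu$ and $e=R^2\mu$, we get

$$m=\alpha\bar D\lim\mu^\top R\mu,\qquad\mu^\top R\theta\to\alpha\bar D\lim\|R\mu\|^2.$$

The same holds for $\theta'$.

Next, take the inner product of (16) with $R\theta'$. By (12), $\xi_i^\top R\theta'$ equals $\xi_i^\top R\theta_{S'\setminus i}$ plus, when $i\in S'$, the term $\chi_2D(\xi_i\cdot\theta_{S'\setminus i})$, up to a negligible error. By (15) and integration by parts,

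$$\theta'^\top R\Lambda\theta=\alpha\bar D\,\mu^\top R\theta'-\nu\,\theta^\top R\theta'+p\alpha\chi_2\,\mathbb E[D(h)D(h')]+o_P(1).$$

Here $h,h'$ are jointly Gaussian with means $m$, variances $\sigma^2$ and covariance $q$. Since $R(\Lambda+\nu I)=I$, this is the first of the two equations below. The same computation with $S'=S$ gives the second.

$$q=\alpha^2\bar D^2\lim\|R\mu\|^2+p\alpha\chi_2\,\mathbb E[D(h)D(h')],$$

$$\sigma^2=\alpha^2\bar D^2\lim\|R\mu\|^2+\alpha\chi_2\,\mathbb ED(h)^2 .$$

Now set

$$g(z)=\frac\chi\sigma D(m-\sigma z),\qquad\beta=\frac{\alpha\chi_2}{\chi^2},\qquad r=\alpha\,\mathbb Eg\,\lim\frac{\|R\mu\|}\chi.\tag{17}$$

By (10), $g'=\chi\ell''/(1+\chi\ell'')\in[0,1]$, so $g$ is a profile. Dividing the two equations by $\sigma^2$ gives (6) and (4). Also,

$$\beta\,\mathbb Eg'=\frac{\nu\chi_2}\chi,\qquad d_1=\alpha\,\mathbb Eg\,\lim\frac{\mu^\top R\mu}\chi.\tag{18}$$

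Since $\nu R^2\preceq R$, the first identity gives (5). If $\Sigma=\Delta I$, then $R=\chi I$, and (7) follows.

The condition number of $R$ is at most that of $\Sigma$. Hence, with constants that do not depend on the loss,

$$\alpha\le\beta\le C,\qquad r\le C\,\mathbb Eg,\qquad d_1\ge c\,\mathbb Eg.\tag{19}$$

### A.5 General losses, the $F$-measure and the bias

**General losses.** Let $\ell_b\le\ell$ agree with $\ell$ on $[-b,\infty)$ and follow a tangent line to the left of $-b$. Let $\theta^b$ be the corresponding minimizer. Strong convexity and the optimality of $\theta^b$ give

$$cN\|\theta^b_S-\theta_S\|^2\le L_S(\theta^b_S)-L_S(\theta_S)\le\sum_{i\in S}(\ell-\ell_b)(\xi_i\cdot\theta^b_S).$$

Adding an example cannot lower its own margin. Otherwise the old minimizer would have a strictly smaller value of the new objective. Since $\ell-\ell_b$ is non-increasing, the $i$th term is at most $\ell(h)1\{h<-b\}$ with $h=\xi_i\cdot\theta^b_{S\setminus i}$. Here $\theta^b_{S\setminus i}$ is independent of $\xi_i$ and bounded uniformly in $b$. By the growth assumption, $\sup_N\mathbb E\|\theta_S^b-\theta_S\|^2\to0$ as $b\to\infty$.

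The Lipschitz loss $\ell_b$ is in turn a uniform limit of the smooth margin losses $\mathbb E\ell_b(\cdot+\epsilon Z)$. By strong convexity, the minimizers converge uniformly in $N$.

Thus there are smooth margin losses whose minimizers approach $\theta_S$ in $L^2$, uniformly in $N$. Choose a diagonal subsequence on which they all have limit points. These limit points converge to a limit point for $\ell$, which has $\sigma>0$ by (9).

By (4) and (19), the corresponding profiles are bounded in Gaussian $L^2$. They are $1$-Lipschitz, so a subsequence converges locally uniformly and in $L^2$ to a profile. Since $\mathbb Eg'=\mathbb E[Zg]$, relations (4)–(7) and (19) pass to the limit. So does $\|\theta_S\|_\infty\to0$ in case (I).

**The $F$-measure.** If $\mathbb Eg=0$, then $g=0$ and, by (19), $r=0$. This contradicts (4), so $m>0$ by (19).

The average $\bar\theta$ of $K$ bags satisfies $\mu\cdot\bar\theta\to m$ and $\|\bar\theta\|^2\to q+v/K$, and also $\|\bar\theta\|_\infty\to0$ in case (I). For $K=\infty$, this follows by averaging bounded quantities over the bags. That case also gives $m^2\le Cq$, so $q>0$. The two class accuracies are $\mathbb P_z(\mu\cdot\bar\theta\pm z\cdot\bar\theta>0)$, and both converge to $\Phi(d_K)$. This proves Proposition 1. ∎

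**A fitted bias.** For the logistic loss, replace the margins by $\xi_i\cdot\theta+y_iB$. At $(\theta_S,0)$, the gradient of the new objective is $(0,-\sum_{i\in S}y_iD_i)$. This is $o_P(N)$, by (15) applied to each class.

When $\|\Xi\|_{\rm op}\le C\sqrt N$, at every point of the unit ball around $(\theta_S,0)$ at least half of the margins are bounded by a constant. On this set $\mathcal I$ of examples, $\ell''\ge c$. The Hessian form in a direction $(e,t)$ is therefore at least

$$c\sum_{i\in \mathcal I}(\xi_i\cdot e+y_it)^2+cN\|e\|^2\ \ge\ c'N(\|e\|^2+t^2).$$

Hence the joint minimizer is $(\theta_S,0)+o_P(1)$.

Jensen's inequality on each class, with $\ell(x)\ge-x$, bounds the fitted bias of every bag by $C(1+\|\Xi\|_{\rm op}/\sqrt N)$. The error therefore remains $o_P(1)$ after averaging over all bags, and the limits of $\mathcal F_K$ are unchanged.

## B Two Gaussian inequalities

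Write $a=\mathbb Eg'=\mathbb E[Zg(Z)]$ and $b=\mathbb Eg$. In the orthonormal Hermite basis,

$$J_g(t)=b^2+a^2t+\sum_{j\ge2}\hat g_j^2t^j,\qquad J_g'(t)=\mathbb E[g'(Z)g'(Z_t)].$$

Since $g\ge0$, we have $a\le\mathbb E[Z_+g]$. The Cauchy–Schwarz inequality then gives

$$a^2\le\tfrac12\,\mathbb Eg^2 .\tag{B1}$$

### B.1 Proof of Lemma 1

We use Borell's inequality in the following form (Borell, 1985; see also Mossel et al., 2010). If $f:\mathbb R\to[0,1]$ is measurable with $\mathbb Ef(Z)=\Phi(\kappa)$, then for $t\in[0,1]$,

$$\mathbb E[f(Z)f(Z_t)]\le\Gamma(t):=\mathbb P(Z\le\kappa,\ Z_t\le\kappa).$$

The case $a=0$ is trivial, and $a=1$ is impossible because $g\ge0$. So we may write $a=\Phi(\kappa)$ and take $f=g'$, which gives $J_g'\le\Gamma$.

It remains to show that $k'-\beta\Gamma\ge0$. At $t=0$, this function equals $\frac12-\beta a^2$, which is non-negative by (B1). At $t=1$, it equals $1-\beta a\ge0$. The derivative $\Gamma'(t)$ is the bivariate normal density at $(\kappa,\kappa)$, so

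$$(k'-\beta\Gamma)'(t)=\frac1{\pi\sqrt{1-t^2}}\Big(1-\frac\beta2\,e^{-\kappa^2/(1+t)}\Big).$$

The bracket is non-increasing in $t$. The derivative can therefore change sign only from positive to negative, and the minimum of $k'-\beta\Gamma$ is at an endpoint. This proves $\beta J_g'\le k'$. Integrating from $t$ to $1$, with $J_g(1)=\mathbb Eg^2$ and $k(1)=1$, gives the second claim. ∎

### B.2 Proof of Lemma 2

**The coefficients.** For $t\le1/2$,

$$\frac{t^2}2\le1-\tau=\frac{t^2}{1+\tau}\le0.54\,t^2,\qquad t(1-k'(t))\ge\frac t3\ge\frac{2t^2}3 .$$

Hence $\omega_1\ge2(1-\tau)\ge t^2$. Also,

$$\omega_2=\frac2\pi\,t\arcsin t-(1-\tau)\ge\Big(\frac2\pi-0.54\Big)t^2\ge0 .$$

**A quadratic form.** Define

$$Q(f_1,f_2)=\tau\,\mathbb Ef_1\,\mathbb Ef_2+\omega_1\mathbb E[f_1f_2]-\mathbb E[f_1(Z)f_2(Z_t)].$$

We must show that $Q(g,g)+\omega_2a\ge0$.

The form is diagonal in the Hermite basis. Its eigenvalue in degree zero is $\tau+\omega_1-1\ge0$, and in degree $j\ge2$ it is $\omega_1-t^j\ge0$. Therefore

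$$Q(f,f)\ge0\quad\text{whenever}\quad\mathbb E[Zf(Z)]=0.\tag{B2}$$

From $k=\tau/\pi+tk'$ we also have

$$Q(g_0,g_0)=\frac\tau{2\pi}+\frac{\omega_1}2-\frac{k(t)}2=-\frac{\omega_2}2.\tag{B3}$$

**A linear functional minimized by $g_0$.** Put $\phi_0=(2\pi)^{-1/2}$, and let $Z'$ be standard normal. Define

$$\Psi(f)=Q(g_0,f)+\frac{\omega_2}2\,\mathbb E[Zf]=\mathbb E[\gamma(Z)f(Z)],$$

$$\gamma(z)=\tau\phi_0+\omega_1z_++\frac{\omega_2}2z-\mathbb E(tz+\tau Z')_+ .$$

The function $\gamma$ vanishes at $0$ and is concave on each half-line. Moving away from $0$ in either direction, its sign can thus change only from positive to negative.

Let $U(x)=\mathbb E[\gamma(Z)1\{Z>x\}]$. We have $\mathbb E[(Z_t)_+1\{Z>0\}]=\phi_0(1+t)/2$ and $2\omega_1+\omega_2=1+t-\tau$. These give

$$U(0)=\frac{\phi_0}2(\tau+2\omega_1+\omega_2-1-t)=0,\qquad U(+\infty)=0,$$

$$U(-\infty)=\phi_0(\tau+\omega_1-1)\ge0 .$$

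To the right of $0$, $U$ first decreases and then increases, so $U\le0$ there. Moving left from $0$, $U$ first increases and then decreases, so $U\ge0$ there.

Every profile can be written as $g(z)=g(-\infty)+\int g'(x)1\{z>x\}\,dx$, with $g(-\infty)\ge0$ and $0\le g'\le1$. By Fubini's theorem and (B3),

$$\Psi(g)=g(-\infty)U(-\infty)+\int g'U\ \ge\ \int_0^\infty U=\Psi(g_0)=-\frac{\omega_2}4 .$$

Equivalently,

$$Q(g_0,g)\ge-\frac{\omega_2}4-\frac{\omega_2a}2.\tag{B4}$$

**Conclusion.** The function $f=g-2ag_0$ satisfies $\mathbb E[Zf]=0$. By (B2)–(B4) and $a\ge0$,

$$0\le Q(g,g)-4aQ(g_0,g)+4a^2Q(g_0,g_0)\le Q(g,g)+\omega_2a+2\omega_2a^2-2\omega_2a^2 .$$

The right side is $Q(g,g)+\omega_2a$. ∎

## C Proofs of Theorems 2 and 3

### C.1 The inequality in Theorem 3

Keep the notation $a,b$ of Appendix B, and define $\mathcal E=(r^2+p\beta b^2)/\rho$. By (7) and (8),

$$\frac{d_1^2}{d_{\rm opt}^2}=\alpha b^2(\alpha s^2+p)=r^2+p\beta b^2,\qquad\frac{d_\infty^2}{d_{\rm opt}^2}=\mathcal E .$$

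Lemma 1 at $t=0$ gives $r^2+\beta b^2\ge1/\pi$. So, for any imbalance ratio,

$$d_K^2\ge d_1^2\ge\frac p\pi\,d_{\rm opt}^2.\tag{20}$$

It suffices to prove that

$$\mathcal E\ge\frac p{\pi\rho_*}\qquad\text{for }\tfrac12\le p\le\tfrac34.\tag{21}$$

Indeed, (3), (20) and (21) then give

$$\frac{d_{\rm opt}^2}{d_K^2}=\Big(1-\frac1K\Big)\frac{d_{\rm opt}^2}{d_\infty^2}+\frac1K\,\frac{d_{\rm opt}^2}{d_1^2}\le\frac\pi{p\,G_K}.$$

Define $\psi_p(t)=(1-pk'(t))/\sqrt{1-t^2}$ on $[0,1)$. Its derivative is $(t-pk(t))/(1-t^2)^{3/2}$, so

$$\min_t\psi_p(t)=\psi_p(\rho_*)=\frac p{\pi\rho_*}.$$

We prove (21) by showing that $\mathcal E\ge\psi_p(t)$ for some $t$.

**Case $\rho\le1/2$.** Apply Lemma 2 at $t=\rho$ in (6), and use (4) and (5):

$$\rho\le r^2+p\tau\beta b^2+p\omega_1(1-r^2)+p\omega_2=\tau\mathcal E\rho+p\rho k'(\rho)+r^2(1-\tau-p\omega_1).$$

The last term is non-positive, because $p\ge1/2$ and $\omega_1\ge2(1-\tau)$. Hence $\mathcal E\ge\psi_p(\rho)$.

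**Case $\rho>1/2$.** Here $\rho<1$, by (4), (6), $p<1$ and $g\ne0$. The Hermite expansion gives

$$J_g(\rho)-b^2\le\rho a^2+\rho^2(\mathbb Eg^2-b^2-a^2).$$

By (6), $(1-\mathcal E)\rho=p\beta(J_g(\rho)-b^2)$. Put $\zeta=p(1+\rho)/2$. Using (B1) and (4), we obtain

$$1-\mathcal E\le\zeta(1-r^2)-\rho\,p\beta b^2\le\zeta-\min(\zeta,\rho)\,\mathcal E\rho .$$

With $X=(1-\zeta)/(1-\rho^2)$, this rearranges to

$$\mathcal E\ge\min\Big\{X,\ \frac{2X}{2X+p}\Big\}.$$

The derivative of $X$ in $\rho$ has the sign of $2\rho-p(1+\rho)^2/2$. On $[1/2,1]$, this is at least $\rho(2-9p/4)>0$. So $X$ is at least its value $4/3-p$ at $\rho=1/2$, and

$$\mathcal E\ge\min\Big\{\frac43-p,\ \frac{8-6p}{8-3p}\Big\}.$$

The right side is concave in $p$. It equals $10/13>0.769$ at $p=1/2$ and $7/12>0.583$ at $p=3/4$. The function

$$\psi_p\Big(\sin\frac\pi8\Big)=\frac{1-5p/8}{\cos(\pi/8)}$$

is affine in $p$, and it is below $0.745$ and $0.576$ at the same two points. Hence $\mathcal E\ge\psi_p(\sin(\pi/8))$, which proves (21). ∎

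### C.2 The extremal examples

Use the logistic loss, Gaussian noise, $\alpha^+=1$ and

$$\Sigma=\operatorname{diag}(\delta,1,\dots,1),\qquad u=s\sqrt\delta\,e_1,$$

where $e_1$ is the first coordinate vector. The number $\delta\in(0,1]$ may depend on $N$, but stays bounded away from zero. Then $\mu=se_1$ and $\Lambda=\operatorname{diag}(\lambda/\delta,\lambda,\dots,\lambda)$. By A.4, every limit point has $\chi=1/(\lambda+\nu)$, $\chi_2=\chi^2$, and

$$\beta=2,\qquad2\,\mathbb Eg'=1-\lambda\chi,\qquad d_1=rs=2s^2\,\mathbb Eg\,\lim\frac{\lambda+\nu}{\lambda/\delta+\nu}.\tag{22}$$

**Lemma 3.** *Take a sequence of such models with a fixed $p$, and a limit point of each. Suppose that $\lambda\to0$, $r\to0$ and $d_1$ stays bounded. Then $g\to g_0$ in Gaussian $L^2$, and $\rho\to\rho_*$.*

*Proof.* By compactness, we may assume that $g$ converges locally uniformly and in $L^2$ to a profile $g_\infty$. By (4), $\mathbb Eg_\infty^2=1/2$. We may also assume that either $\lambda\chi\to0$ or $\lambda\chi$ is bounded below.

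In the first case, (22) gives $\mathbb E[Zg_\infty]=1/2$. Therefore

$$\mathbb E(g_\infty-g_0)^2=1-2\,\mathbb E[Z_+g_\infty]\le0 .$$

In the second case, we use $\lambda\sigma^2\le4\log2$, which follows from $L_S(\theta_S)\le L_S(0)$. It implies $\sigma/\chi\to0$. By (17), $D=(\sigma/\chi)g(z)\to0$ for each $z$. For the logistic loss,

$$D=\frac1{1+e^x},\qquad x=\sigma\big(d_1-z+g(z)\big),\qquad\ell''(x)=D(1-D).$$

Thus $x\to\infty$, which forces $\sigma\to\infty$. It follows that

$$g'(z)=\frac{\sigma g(z)(1-D)}{1+\sigma g(z)(1-D)}\to1\qquad\text{wherever }g_\infty(z)>0 .$$

Hence $g_\infty(z)=(z+\kappa)_+$ for some $\kappa$, and $\mathbb Eg_\infty^2=1/2$ gives $\kappa=0$.

In both cases $g_\infty=g_0$. By (6), every accumulation point of $\rho$ solves (1). ∎

**Optimality in Theorem 3.** Take $\delta=1$, $s\to0$ and $\lambda\to0$. Then $r=2s\,\mathbb Eg\to0$ and $d_1\to0$. Lemma 3 gives $\rho\to\rho_*$ and

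$$\frac{d_1^2}{d_{\rm opt}^2}=r^2+2p(\mathbb Eg)^2\to\frac p\pi.$$

Therefore $d_K^2/d_{\rm opt}^2\to pG_K/\pi$ for every $K$. ∎

**Proof of Theorem 2.** Let $d_0=\Phi^{-1}(F_0)>0$. Fix $\lambda>0$, and take $s$ so large that $(p/\pi)\,2s^4/(2s^2+p)>d_0^2$. The function

$$f_N(\delta)=\frac{\mathbb E[\mu\cdot\theta_S]}{(\mathbb E\|\theta_S\|^2)^{1/2}}$$

is continuous on $(0,1]$, because $\theta_S$ is bounded, continuous in $\delta$ and almost surely non-zero. For fixed $\delta$, its accumulation points as $N\to\infty$ are values of $d_1$ at limit points.

By (20), $\liminf f_N(1)>d_0$. On the other hand, $\mathbb Eg\le1$ and $\nu\le\alpha\sup\ell''=1/2$, so (22) gives

$$\limsup f_N(\delta)\le2s^2\delta\,\frac{\lambda+1/2}\lambda.$$

This is less than $d_0$ for some $\delta=\delta_0>0$. For all large $N$, the intermediate value theorem therefore provides $\delta_N\in[\delta_0,1]$ with $f_N(\delta_N)=d_0$.

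The model with $\delta=\delta_N$ satisfies Assumption 1. Each of its limit points has $d_1=d_0$ and, by (22), $r=d_0/s$. Now let $s\to\infty$ and $\lambda\to0$. Lemma 3 applies to any choice of limit points, so $\rho\to\rho_*$ uniformly over them. Hence

$$\frac{d_K^2}{d_1^2}=\Big(\rho+\frac{1-\rho}K\Big)^{-1}\to G_K$$

uniformly in $K$. A sufficiently large $s$ and a sufficiently small $\lambda$ give the theorem. ∎

## D The Bayes benchmark

We prove Proposition 2. Let $\hat u_0$ and $\hat u$ be the posterior means of $u_0$ and $u$. The posterior is Gaussian and factorizes over coordinates. Each coordinate of $u_0\pm u$ has posterior variance at most $\Delta/M^\pm$.

Given the training data, a test point of class $\pm$ therefore has the law $\mathcal N\big(\hat u_0\pm\hat u,\ (\Delta+O(1/N))I\big)$. Replacing its covariance by $\Delta I$ costs $O(1/N)$ in Kullback–Leibler divergence, and hence $o(1)$ in total variation. By the Neyman–Pearson lemma, the posterior expectation of the average class accuracy of any rule is at most $\Phi(\|\hat u\|/\sqrt\Delta)+o(1)$. The $F$-measure is at most this average.

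To compute $\|\hat u\|$, let $X$ and $Y$ be half the difference and half the sum of the two class means, in one coordinate. Together they are sufficient for that coordinate. The corresponding coordinate of $u$ is uncorrelated with $Y$ and has covariance $s^2\Delta/N$ with $X$. Moreover,

$$\operatorname{Var}X=\frac\Delta N\Big(s^2+\frac p\alpha+o(1)\Big),\qquad\operatorname{Cov}(X,Y)=O(1/N),\qquad\operatorname{Var}Y\ge1 .$$

The coordinates of $\hat u$ are thus iid centered Gaussians with variance $(s^2\Delta/N)^2/\operatorname{Var}(X\mid Y)$. It follows that $\|\hat u\|^2/\Delta\to d_{\rm opt}^2$ in probability, which proves the upper bound.

The rule $\operatorname{sign}\big(\hat u\cdot(x-\hat u_0)\big)$ attains it. Along $\hat u$, the posterior error of each centroid has variance $O(1/N)$, so both class accuracies converge to $\Phi(d_{\rm opt})$. ∎
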